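# Almost Every Graph Is Determined by Its Subgraphs on $(2+o(1))\sqrt{\log_2 n}$ Vertices

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of identifying an unlabeled graph from the exact counts of its small subgraphs. For a uniformly random $n$-vertex graph, we show that with high probability the least $k$ for which the counts of $k$-vertex subgraphs determine the graph is
$$2\sqrt{\log_2 n}+\Theta(\log\log n).$$
The best published upper bound we know of is $3\log_2 n$. The transition is all-or-nothing. Below the window, no estimate based on the counts matches the graph on more than a $\frac12+o(1)$ fraction of the vertex pairs. Above it, no non-isomorphic graph has the same counts. Thus subgraph counts identify a random graph as soon as there are $n^{2+o(1)}$ of them. The proof does not give an efficient decoder. It shows that if many graphs shared their counts with others, then the counts would have an approximate symmetry, and that every such symmetry is close to a relabeling of the vertices.

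## 1 Introduction

Counting small subgraphs is a standard way to compare graphs whose vertices carry no labels. It underlies network motifs [2] and graphlet kernels [3]. Barak, Chou, Lei, Schramm and Sheng [1] turned it into algorithms with provable guarantees for graph similarity and graph matching on correlated random graphs. They represent a graph by the counts of a large family of test graphs, their "black swans", and exploit the fact that the size of the family is superexponential in the size of its members.

This raises a basic question about the method: how small can the test graphs be if their counts are to capture the whole graph? The *$k$-deck* $\mathcal D_k(G)$ records, for each isomorphism class of $k$-vertex graphs, the number of induced subgraphs of $G$ in that class. For $n$-vertex graphs it determines all smaller decks [4]. It is equivalent to the list of subgraph counts, or of homomorphism counts, of all graphs with at most $k$ vertices [11]. We study two problems for $G\sim\mathbb G(n,\frac12)$.

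**Identification.** Is every $n$-vertex graph $H$ with $\mathcal D_k(H)=\mathcal D_k(G)$ isomorphic to $G$?

**Approximate recovery.** Can one compute from $\mathcal D_k(G)$ a graph that, after the best relabeling, agrees with $G$ on noticeably more than half of the pairs?

### 1.1 Our contributions

We show that the two problems have the same sharp threshold. Throughout, $\log$ is to base 2.

**Theorem 1.1** (Identification). *There is an absolute constant $C$ such that the following holds. If $2\sqrt{\log n}+C\log\log n\le k\le n$, then with probability $1-o(1)$ over $G\sim\mathbb G(n,\frac12)$, every $n$-vertex graph with the same $k$-deck as $G$ is isomorphic to $G$.*

**Theorem 1.2** (Impossibility). *Let $k\le 2\sqrt{\log n}+\frac12\log\log n$, and let $\widehat G$ be any function of $\mathcal D_k(G)$ whose values are $n$-vertex graphs. With probability $1-o(1)$ over $G\sim\mathbb G(n,\frac12)$, every relabeling of $\widehat G$ agrees with $G$ on at most a $\frac12+o(1)$ fraction of the pairs.*

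Theorem 1.2 is an elementary counting bound: the deck has too few bits. Our contribution is Theorem 1.1, which says that counting is the only obstruction. At the lower end of its range the deck is a string of $n^{2+o(1)}$ bits, and it encodes the $(\frac12-o(1))n^2$ bits of an unlabeled random graph without loss.

| Source | Method | Sufficient $k$ |
|---|---|---|
| Müller [5], Spinoza and West [7] | large subgraphs are distinct | $(\frac12+o(1))n$ |
| Farhadian [8] | a subgraph that occurs once | $3\log n$ |
| **This paper** | rigidity of collisions | $2\sqrt{\log n}+O(\log\log n)$ |

Table 1: Subgraph sizes that determine almost every $n$-vertex graph.

**Remark 1.3.** Theorem 1.1 concerns exact counts and the uniform distribution, and it is information-theoretic. We do not know how to invert the deck efficiently near the threshold.

### 1.2 Related work

Reconstruction from decks goes back to Kelly [4] and Ulam. In the worst case, Nýdl [10] showed that $k=cn$ does not suffice for any constant $c<1$. For random graphs, see [5, 6, 7]. Farhadian's bound [8], which is the one quoted in the recent work of Grochow and Urisman [9], locates all vertices relative to an induced subgraph that occurs exactly once. Such a subgraph needs $\Omega(\log n)$ vertices. At our scale every pattern occurs many times, and the information lies in the fluctuations of the counts.

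Work following [1] gave polynomial-time matching algorithms for correlated random graphs [13, 14]. These algorithms see both graphs, and not just their global counts. From [1] we take the idea of using a very large family of rigid test graphs as nearly independent features.

Several of our tools are borrowed. Signed subgraph counts are classical [12], and our moment calculation is in the style of norm bounds for graph matrices [15]. Linearizing a polynomial by guessing a sample of its input is due to Arora, Karger and Karpinski [16], and is related to the low-complexity gradients of Chatterjee and Dembo [17]. Lemma 4.3 is a discrete entropy-dissipation argument in the spirit of [20]. Lemma 4.4 is a robust relative of Whitney's theorem on edge isomorphisms [21].

## 2 Approaches and Techniques

The discussion before Section 2.2 is motivation and is not used in the proofs.

**Warm-up: two direct attempts.** One could try to decode by linear algebra. Gluing two rooted patterns at their roots gives the inner product of their vectors of rooted counts. But these vectors can span $\mathbb R^n$ only if there are $n$ patterns. This takes about $\sqrt{2\log n}$ vertices on each side, so $k\approx 2.83\sqrt{\log n}$.

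One could instead take a union bound over all competitors $H$. But there are as many competitors as there are outcomes for $G$. A useful bound on the probability of colliding with a fixed $H$ would already have to show that this probability is usually zero.

### 2.1 Turning collisions into symmetries

Suppose that many graphs share their deck with a non-isomorphic graph. Then there is an injective map $G\mapsto H$, defined on a large set, that preserves the deck and changes the isomorphism class. We study this map in four steps.

**Linearization.** Once the pairs meeting a small random seed set are fixed, each remaining entry of $H$ is close to an affine function of $G$.

**Rigidity.** A nearly affine injection between large subsets of the Boolean cube is, on a large subset, a signed permutation $T$ of the coordinates.

**Extension.** The map $T$ nearly preserves the counts on the whole cube.

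**Relabeling.** Such a $T$ is close to a permutation of the vertices.

All losses are measured relative to the edit distance $w$ between $G$ and $H$. We end with a relabeling at distance $o(w)$, which is a contradiction. This is why the conclusion is exact isomorphism.

### 2.2 Constructing the test family

Set
$$k=\lceil 2\sqrt{\log n}+C\log\log n\rceil,\qquad \varepsilon=k^{-C_0},$$
where $C_0$ is a large constant and $C$ is much larger than $C_0$. We always take $n$ large. The notation $\tilde O$ hides a power of $\log n$. Constants and exponents hidden in $O$ and $\tilde O$ do not depend on $C_0$ or $C$.

We view a graph on $[n]$ as a vector of signs indexed by pairs, with $+1$ for an edge. We write $d$ for Hamming distance, $|\cdot|$ for the Euclidean norm of a vector, and $x^e$ for $x$ with coordinate $e$ flipped. A *signed permutation* is a map $T$ with $(Tx)_{\tau(e)}=\alpha_ex_e$, where $\tau$ permutes the coordinates and $\alpha_e\in\{\pm1\}$.

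**Fact 2.1.** *If $\tau$ moves $q$ coordinates and $x$ is uniform, then $\Pr[d(x,Tx)\le q/12]\le e^{-q/24}$. A permutation of $p$ vertices that moves $j$ of them moves at least $j(p-2)/2$ pairs.*

*Proof.* There are at least $q/3$ disjoint sets $\{e,\tau(e)\}$ of size two. Each gives a disagreement independently with probability $\frac12$, so Hoeffding's inequality applies. For the second claim, at least $j(p-1)/2$ pairs contain a moved vertex, and at most $j/2$ of them are fixed. ∎

Call a $k$-vertex graph a *test graph* if it has the following two properties.

- **(T1)** Every two vertices have at least $k/5$ common neighbors.
- **(T2)** Every permutation that moves $j\ge1$ vertices changes the graph in more than $jk/25$ pairs.

A uniform $k$-vertex graph is a test graph with probability $1-o(1)$. For (T1) use a Chernoff bound. For (T2) use Fact 2.1 and a union bound over the at most $k^j$ permutations that move $j$ vertices. Test graphs have no nontrivial automorphisms, so they form $N=(1-o(1))2^{\binom k2}/k!$ isomorphism classes. By the choice of $k$,
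$$n^2k^{Ck}\le N\le n^3. \tag{1}$$

A *copy* is a set $J$ of pairs of $[n]$ that forms a test graph on the set $V(J)$ of vertices it covers. There are $\nu=N\,n(n-1)\cdots(n-k+1)$ copies. Let $\mathbf 1_J\in\mathbb R^N$ be the basis vector of the isomorphism class of $J$, and let $G_J=\prod_{e\in J}G_e$. Define the feature vector, and its part through a vertex set $U$, by
$$\Phi(G)=\nu^{-1/2}\sum_J G_J\mathbf 1_J,\qquad \Phi_U(G)=\nu^{-1/2}\sum_{J:\,V(J)\supseteq U}G_J\mathbf 1_J.$$
Grouping the copies by vertex set shows that $\mathcal D_k(G)$ determines $\Phi(G)$. Also $|\Phi(G)|\le n^{k/2}$.

The *sensitivity* of a vector-valued function $\Psi$ on a Boolean cube is
$$\Lambda_\Psi(x)=\sup_{|\theta|=1}\sum_e\langle\theta,\Psi(x)-\Psi(x^e)\rangle^2.$$

**Theorem 2.2** (Properties of the features). *Let $G\sim\mathbb G(n,\frac12)$.*

1. *(No heavy direction) With probability at least $1-1/n$, every $\theta\in\mathbb R^N$ satisfies*
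$$\sum_{|U|\ge3}\langle\theta,\Phi_U(G)\rangle^2\le k^{O(k)}|\theta|^2/N.$$
2. *(Low sensitivity) $\mathbb E\,\Lambda_\Phi(G)=\tilde O(n^{-2})$.*
3. *(Decoding from a seed) Fix $S'\subseteq[n]$ with $|S'|\ge\varepsilon n/2$. For each pair $e$ disjoint from $S'$ there is a vector $W_e(G)$ that depends only on the entries of $G$ at pairs meeting $S'$. With probability at least $1-1/n$, all these vectors satisfy*
$$|\langle W_e(G),\Phi(G)\rangle-G_e|\le2^{-k},\qquad |W_e(G)|^2\le2n^2(4/\varepsilon)^k.$$

The proof is in Appendix A.

## 3 Impossibility Below the Threshold

*Proof of Theorem 1.2.* Put $h=\frac12\log\log n$. Since a deck determines the smaller decks, in this section we may take $k=\lfloor2\sqrt{\log n}+h\rfloor$. Then $\log k\ge h+1$. The number of unlabeled $k$-vertex graphs is $g_k=(1+o(1))2^{\binom k2}/k!$ [23]. Using $k!\ge(k/e)^k$,
$$\log g_k\le \tfrac12k^2-kh+1=\tfrac12\big((k-h)^2-h^2\big)+1\le2\log n-\tfrac12h^2+1.$$
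So there are at most $n^{kg_k}=2^{o(n^2)}$ decks, and hence $2^{o(n^2)}$ relabelings of possible outputs. By Hoeffding's inequality, each agrees with $G$ on a $\frac12+\delta$ fraction of the pairs or more with probability at most $\exp(-2\delta^2\binom n2)$. Take a union bound, with $\delta\to0$ slowly. ∎

## 4 Identification Above the Threshold

We state one lemma for each step of Section 2.1 and then combine them. A subset of a Boolean cube has *deficiency $s$* if its density is at least $e^{-s}$. All cubes below have dimension at most $n^2$.

**Step 1: Linearization.** Let $S$ contain each vertex independently with probability $\varepsilon$, and put $z_u=\varepsilon^{-1}\mathbf 1[u\in S]-1$. Define
$$\lambda_S(J)=\sum_{R\subseteq V(J),\,|R|\le2}\ \prod_{u\in R}(-z_u)\prod_{u\in V(J)\setminus R}(1+z_u),\qquad L_S(G)=\nu^{-1/2}\sum_J\lambda_S(J)G_J\mathbf 1_J.$$
If $J$ has three vertices outside $S$, then $\lambda_S(J)=0$. So every contributing copy has at most one edge disjoint from $S$. Hence, once the pairs meeting $S$ are fixed, $L_S(G)$ is an *affine* function of the other entries of $G$.

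**Lemma 4.1.** *Fix $G$ satisfying item 1 of Theorem 2.2, and fix $\theta$ with $|\theta|^2\le2n^2(4/\varepsilon)^k$. Then*
$$\Pr_S\big[\,|\langle\theta,L_S(G)-\Phi(G)\rangle|>2^{-k}\big]\le n^{-4}.$$

*Proof.* For $U\subseteq V(J)$ of size $r$, the coefficient of $z_U=\prod_{u\in U}z_u$ in $\lambda_S(J)$ is $1-r+\binom r2$. This is $1$ for $r=0$ and vanishes for $r=1,2$. Therefore
$$f:=\langle\theta,L_S(G)-\Phi(G)\rangle=\sum_{|U|\ge3}\binom{|U|-1}2z_U\langle\theta,\Phi_U(G)\rangle.$$
The $z_u$ are independent and centered, with variance at most $1/\varepsilon$. So $\|f\|_2^2\le k^{O(k)}\varepsilon^{-2k}n^2/N$. Hypercontractivity for polynomials of degree $k$ in $\varepsilon$-biased bits gives $\|f\|_q\le(q/\varepsilon)^{k/2}\|f\|_2$ for $q\ge2$ [22, Chapter 10]. Take $q=k^2\ge4\log n$. By (1) and the choice of $C$, we get $\|f\|_q\le2^{-k-1}$. Markov's inequality bounds the probability by $2^{-q}$. ∎

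**Step 2: Rigidity.** The next lemma does not involve graphs. It is proved in Appendix B.

**Lemma 4.2.** *Let $1\le s\le w\le n^2$. Let $\mathcal C$ have deficiency $s$, and let $y$ be an injection from $\mathcal C$ into the same cube. Suppose that for some vector $c$ and some matrix $A$ with entries at most $n^k$ in absolute value, every $x\in\mathcal C$ satisfies*
$$d(x,y(x))\le2w,\qquad\|y(x)-Ax-c\|_\infty\le\min(1/\log n,\ s/w).$$
*Then there is a signed permutation $T$ such that $\{x\in\mathcal C:y(x)=Tx\}$ has deficiency $\tilde O(\sqrt{sw})$.*

**Step 3: Extension.** Let $x_t$ be the random walk from $x$ that flips each coordinate at rate 1. Define the sensitivity along the walk by
$$I_\Psi(x)=\int_{t_0}^{t_1}\coth(t)\,\mathbb E\Lambda_\Psi(x_t)\,dt,\qquad t_0=n^{-k},\quad t_1=4\ln n.$$
Note that $\int_{t_0}^{t_1}\coth t\,dt=\tilde O(1)$. The following is proved in Appendix C.

**Lemma 4.3.** *Let $\Delta$ be a vector-valued function on a cube with $|\Delta|\le2n^{k/2}$. Suppose that $\Delta(x)=0$ and $I_\Delta(x)\le I$ for all $x$ in a set of deficiency $s\ge1$. Then for uniform $x$,*
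$$\mathbb E|\Delta(x)|^2=O(sI+n^{4-k}).$$

**Step 4: Relabeling.** Let $T=(\tau,\alpha)$ be a signed permutation of the pairs of a set $V'\subseteq[n]$ with $|V'|\ge n/2$. Say that $T$ *preserves* a copy $J$ in $V'$ if $\tau(J)$ is a copy isomorphic to $J$ and $\prod_{e\in J}\alpha_e=1$. The following is proved in Appendix D.

**Lemma 4.4.** *If $T$ preserves all but a $\beta$ fraction of the copies in $V'$, then there is a permutation $\pi$ of $V'$ such that $\tau(e)=\pi(e)$ and $\alpha_e=1$ for all but $O(\beta n^2)$ pairs $e$.*

### 4.1 Proof of Theorem 1.1

It suffices to treat the value of $k$ fixed in Section 2.2.

*The collision map.* Almost all graphs, labeled or unlabeled, are asymmetric [23]. Consider the asymmetric isomorphism classes that share a deck with a symmetric class but with no other asymmetric class. There are no more of them than there are symmetric classes, so they have total probability $o(1)$.

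It remains to bound the set $\Omega$ of asymmetric graphs that share a deck with a different asymmetric class. Suppose for contradiction that $\Pr[\Omega]\ge1/\log n$.

Within each deck, order the asymmetric classes cyclically. For one representative $G$ of each class in $\Omega$, let $\sigma(G)$ be a graph in the next class at minimum Hamming distance from $G$. Extend this by $\sigma(\pi G)=\pi\sigma(G)$. By asymmetry, $\sigma$ is well defined and injective on $\Omega$.

Write $H=\sigma(G)$. Then $\Phi(H)=\Phi(G)$, and *no relabeling of $H$ is closer to $G$ than $H$ is*. For some power of two $w\ge1$, the set
$$\Omega_w=\{G\in\Omega:\ w\le d(G,H)<2w\}$$
has probability at least $1/(2\log^2n)$.

*Choosing seeds.* Take $G$ uniform, and take two independent seed sets $S,S'$ distributed as in Step 1. Put $Z=S\cup S'$ and $V'=[n]\setminus Z$. For $G\in\Omega_w$ write $G=(a,x)$ and $H=(b,y)$. Here $a,b$ are the entries at pairs meeting $Z$, and $x,y$ are the entries at pairs inside $V'$. Consider these conditions.

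1. $|S'|\ge\varepsilon n/2$ and $|Z|\le3\varepsilon n$.
2. Item 3 of Theorem 2.2 holds for both $G$ and $H$, with seed $S'$.
3. $|\langle W_e(H),L_S(G)-\Phi(G)\rangle|\le2^{-k}$ for all $e$ disjoint from $S'$.
4. $I_{\Phi(a,\cdot)}(x)$ and $I_{\Phi(b,\cdot)}(y)$ are both $\tilde O(n^{-2})$.
5. $d(a,b)\le16\varepsilon w$.

Since $\sigma$ is injective, for fixed seeds the probability that $G\in\Omega_w$ and $H$ lies in a given set is at most the density of that set. So the probability that $G\in\Omega_w$ and condition 1 or 2 fails is $O(1/n)$.

For condition 3, fix $G$ and $S'$. This fixes the vectors $W_e(H)$. Item 1 of Theorem 2.2 and Lemma 4.1 then give an additional failure probability $O(1/n)$.

The walk preserves the uniform distribution, and restricting $\Phi$ to a subcube does not increase its sensitivity. So item 2 of Theorem 2.2 and Markov's inequality give condition 4 except with probability $\log^{-3}n$.

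Finally, for each $G\in\Omega_w$ we have $\mathbb E\,d(a,b)\le8\varepsilon w$ over the seeds. So condition 5 has conditional probability at least $\frac12$.

Thus $G\in\Omega_w$ and all five conditions hold with probability at least $1/(5\log^2n)$. Fix $S,S',a$ so that the conditional probability is at least this large. By condition 5 there are at most $n^{32\varepsilon w}$ values of $b$. Fix the most frequent one, and let $\mathcal C$ be the resulting set of vectors $x$. The map $x\mapsto y$ is injective on $\mathcal C$.

If $16\varepsilon w<1$, then $a=b$, so $W_e(G)=W_e(H)$ for every $e$. Condition 2 gives $x=y$, and hence $G=H$, which is false. Therefore $16\varepsilon w\ge1$. It follows that $\mathcal C$ has deficiency $s=50\varepsilon w\log n$, and $1\le s\le w$.

*Steps 1 and 2.* For $x\in\mathcal C$ and each pair $e$ in $V'$, conditions 2 and 3 and the identity $\Phi(H)=\Phi(G)$ give
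$$|y_e-\langle W_e(H),L_S(G)\rangle|\le2^{1-k}.$$
The vector $W_e(H)$ is determined by $b$, and $L_S(a,x)$ is affine in $x$. So $\|y-Ax-c\|_\infty\le2^{1-k}$ on $\mathcal C$ for fixed $A$ and $c$. Since $|\lambda_S(J)|\le k^2\varepsilon^{-k}$, the entries of $A$ are at most $|W_e(H)|\,\nu^{1/2}k^2\varepsilon^{-k}\le n^k$ in absolute value.

Lemma 4.2 now gives a signed permutation $T$ and a set $\mathcal C'\subseteq\mathcal C$ on which $y=Tx$, with deficiency
$$s'=\tilde O(\sqrt\varepsilon\,w).$$
We may take $s'\ge1$, and $s'\le w$ because $C_0$ is large.

*Step 3.* The function $\Delta(x)=\Phi(a,x)-\Phi(b,Tx)$ vanishes on $\mathcal C'$. The map $T$ carries the walk from $x$ to the walk from $Tx$. So on $\mathcal C'$,
$$I_\Delta(x)\le2I_{\Phi(a,\cdot)}(x)+2I_{\Phi(b,\cdot)}(y)=\tilde O(n^{-2}).$$
By Lemma 4.3,
$$\mathbb E|\Delta(x)|^2=\tilde O(s'/n^2). \tag{2}$$

*Step 4.* Let $J$ be a copy in $V'$. Consider the coefficient of the monomial $x_J$ in the coordinate indexed by the class of $J$. Copies in this class that meet $Z$ give monomials of smaller degree. So the coefficient in $\Phi(a,x)$ is $\nu^{-1/2}$. In $\Phi(b,Tx)$ it is $\nu^{-1/2}\prod_{e\in J}\alpha_e$ if $\tau(J)$ is a copy isomorphic to $J$, and zero otherwise.

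By Parseval's identity, each copy that is not preserved contributes at least $1/\nu$ to (2). Since $\varepsilon k\to0$, at least half of all copies lie in $V'$. Lemma 4.4 therefore gives a permutation $\pi$ of $V'$ that agrees with $T$ on all but $\tilde O(s')$ pairs.

We have $d(x,Tx)\le2w$ on a set of deficiency $w$. By Fact 2.1, $\tau$ moves at most $24w$ pairs. So $\pi$ moves $O(w)$ pairs, and hence $O(w/n)$ vertices. Extend $\pi$ by the identity on $Z$, and take any $x\in\mathcal C'$. A pair $e$ with $H_{\pi(e)}\ne G_e$ must be of one of three kinds:

- one of the $\tilde O(s')$ exceptional pairs in $V'$;
- a pair at which $a$ and $b$ differ;
- a pair joining $Z$ to a moved vertex.

Their total number is at most
$$\tilde O(s')+16\varepsilon w+3\varepsilon n\cdot O(w/n)=\tilde O(\sqrt\varepsilon\,w)<w$$
when $C_0$ is large. So a relabeling of $H$ is closer to $G$ than $H$ is. This contradiction proves the theorem. ∎

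## Appendix A: Proof of Theorem 2.2

Let $m=2\lfloor k/300\rfloor$. Then $6m\le k/25$, $n^{1/m}=2^{O(k)}$ and $k^{-mk}\le n^{-4}$.

A *configuration* is a sequence of copies $J_1,J_1',\dots,J_m,J_m'$ such that $J_i\cong J_i'$ for all $i$ and every pair of $[n]$ is covered an even number of times. The expectation of $\prod_iG_{J_i}G_{J_i'}$ is 1 if the parity condition holds and 0 otherwise. A configuration is *$r$-linked* if $|V(J_i')\cap V(J_{i+1})|\ge r$ for all $i<m$. It is *proper* if $J_i\ne J_i'$ for all $i$.

**Lemma A.1.** *The number of configurations of each kind below is at most $k^{O(mk)}n^{mk}$ times the stated factor.*

- *(i) 3-linked: $N$.*
- *(ii) Proper and 2-linked: $n^2(N/n^2)^{m/2}$.*
- *(iii) Proper, with every $J_i$ containing a given pair: $(N/n^2)^{m/2}$.*

*Proof.* Let $v$ be the number of vertices covered. Each lies in at least two of the $2m$ copies, so $v\le mk$. Given $v$, the vertex sets can be chosen in at most $k^{O(mk)}n^v$ ways, or $k^{O(mk)}n^{v-2}$ ways in case (iii). Given the vertex sets, the copies can be chosen in at most $k^{O(mk)}N^m$ ways. Since $N\le n^3$, the configurations with $v\le mk-3m$ number at most $k^{O(mk)}n^{mk}$. This is within all three bounds.

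Now suppose that $v>mk-3m$. Let $B$ be the set of vertices lying in at least three copies. The sum of (multiplicity $-\,2$) over the covered vertices is $2mk-2v<6m$. So $|B|<6m\le k/25$, and the multiplicities on $B$ sum to at most $18m$.

A vertex $u\notin B$ of a copy $J$ lies in exactly one other member $J^*$ of the sequence. By parity, $J$ and $J^*$ have the same edges at $u$. By (T1), $J-B$ is connected, so $J^*$ is the same for all such $u$. Thus the $2m$ copies split into $m$ pairs of *partners*, determined by the vertex sets. Partners differ only in edges inside $B$. They have the same vertex set, because every vertex of a copy has a neighbor outside $B$.

The partner matching and the matching $J_i\leftrightarrow J_i'$ together form disjoint cycles, say $\ell$ of them. Given the vertex sets, choose the copies in order around each cycle.

- The first copy has at most $Nk!$ choices.
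- A step between $J_i$ and $J_i'$ has at most $k!$ choices.
- A step from $J$ to its partner has at most $2^{k|B\cap V(J)|}$ choices.

This gives at most $k^{O(mk)}N^\ell$ choices in total.

In a proper configuration, $J_i$ and $J_i'$ are not partners. Otherwise $J_i'$ would be the image of $J_i$ under a permutation of $V(J_i)$ moving $j\ge1$ vertices. Each changed pair would contain a moved vertex and lie inside $B$. There would be at most $j|B|\le jk/25$ changed pairs, contrary to (T2). Hence $\ell\le m/2$ for proper configurations.

A cycle containing $p$ of the indices $i$ covers at most $pk$ vertices. In an $r$-linked configuration, order the cycles by their least index. Each cycle after the first shares at least $r$ vertices with earlier ones, so $v\le mk-r(\ell-1)$. The count is then at most $k^{O(mk)}n^{mk}\cdot n^r(N/n^r)^\ell$. For $r=3$ this is largest at $\ell=1$, which gives (i). For $r=2$ and $\ell\le m/2$ it gives (ii).

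In case (iii), at least $m/2$ of the partner pairs contain both given vertices. So $v-2\le mk-m$, and the count is at most $k^{O(mk)}n^{mk-m}N^{m/2}$. ∎

*Item 1.* Let $Y=\sum_{|U|\ge3}\Phi_U\Phi_U^\top$. With cyclic indices,
$$\operatorname{tr}Y^m=\sum_{U_1,\dots,U_m}\prod_i\langle\Phi_{U_i},\Phi_{U_{i+1}}\rangle.$$
Expand the inner products and take expectations. The surviving terms are 3-linked configurations, each with weight $\nu^{-m}$ and each counted at most $2^{mk}$ times. By (i), $\mathbb E\|Y\|^m\le k^{O(mk)}N^{1-m}$. Since $N^{1/m}=2^{O(k)}$, Markov's inequality gives the claim.

*Item 2.* We have $\Phi(G)-\Phi(G^e)=2\nu^{-1/2}\sum_{J\ni e}G_J\mathbf 1_J$. So $\Lambda_\Phi(G)=4\|\Gamma\|$, where
$$\Gamma_{ef}=\nu^{-1}\sum_{J\ni e,\ J'\ni f,\ J\cong J'}G_JG_{J'}.$$
Write $\Gamma=\Gamma_0+\Gamma_1$, where $\Gamma_0$ collects the terms with $J=J'$. Both matrices are symmetric. The entries of $\Gamma_0$ are nonnegative and its row sums are at most $\binom k2^2/\binom n2$, so $\|\Gamma_0\|=\tilde O(n^{-2})$.

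The terms of $\mathbb E\operatorname{tr}\Gamma_1^m$ are proper 2-linked configurations, each counted at most $k^{2m}$ times. By (ii) and (1),
$$\mathbb E\|\Gamma_1\|\le(\mathbb E\operatorname{tr}\Gamma_1^m)^{1/m}\le\frac{k^{O(k)}}{n\sqrt N}\le n^{-2}.$$

*Item 3.* Let $\mathcal J_e$ be the set of copies $J$ with $e\in J$ and $V(J)\subseteq S'\cup e$. Mapping one edge of each test graph onto $e$ shows that $|\mathcal J_e|\ge N(\varepsilon n/4)^{k-2}$. Define
$$W_e(G)=\frac{\nu^{1/2}}{|\mathcal J_e|}\sum_{J\in\mathcal J_e}G_{J\setminus\{e\}}\mathbf 1_J.$$
Only pairs meeting $S'$ appear here. Separating the diagonal terms gives
$$\langle W_e,\Phi\rangle=G_e(1+\xi_e),\qquad|W_e|^2=\frac{\nu}{|\mathcal J_e|}(1+\xi_e').$$
Here $\xi_e=|\mathcal J_e|^{-1}\sum G_JG_{J'}$, summed over $J\in\mathcal J_e$ and $J'\cong J$ with $J'\ne J$. The quantity $\xi_e'$ is the same sum restricted to $J'\in\mathcal J_e$.

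By (iii), both have $m$-th moment at most $(k^{O(k)}\varepsilon^{-k}n/\sqrt N)^m$. By (1) and Markov's inequality, each exceeds $2^{-k}$ in absolute value with probability at most $k^{-mk}$. Take a union bound over $e$, and note that $\nu/|\mathcal J_e|\le n^2(4/\varepsilon)^k$. ∎

## Appendix B: Proof of Lemma 4.2

Write $\mathbb E$ for the average over the cube and $\mathbb E_{\mathcal C}$ for the average over $\mathcal C$. We use two published results.

**Talagrand's inequality** [19]. If $f$ is convex and 1-Lipschitz in the Euclidean norm, then $\Pr[|f-\mathbb Ef|\ge t]\le O(e^{-\Omega(t^2)})$ on the cube. Integrating this bound gives $\operatorname{Var}f=O(1)$ and, for every set $\mathcal C$ of deficiency $s\ge1$,
$$\mathbb E_{\mathcal C}(f-\mathbb Ef)^2=O(s). \tag{3}$$

**The Friedgut–Kalai–Naor theorem** [18]. For every real affine function $g$ on the cube there is a function $t$, equal to a constant sign or to $\pm$ a coordinate, with $\mathbb E(g-t)^2=O(\mathbb E(|g|-1)^2)$. This is the usual statement applied to $\operatorname{sign}g$.

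*Covariances.* We claim that the covariance matrix of a set of deficiency $s$ has $O(s)$ eigenvalues outside $[\frac12,2]$.

Let $\Pi$ project onto the eigenvectors with eigenvalue below $\frac12$, let $r$ be its rank, and let $f(x)=|\Pi(x-\mathbb E_{\mathcal C}x)|$. Then $\mathbb Ef^2\ge r$ and $\mathbb E_{\mathcal C}f^2\le r/2$. By (3), $\sqrt r\le\sqrt{r/2}+O(\sqrt s)$, so $r=O(s)$. For the eigenvalues above 2, take the corresponding projection and $f(x)=|\Pi x|$. This gives $\sqrt{2r}\le\sqrt r+O(\sqrt s)$.

The claim applies to $\mathcal C$ and, by injectivity, to $y(\mathcal C)$. Let $P$ project onto the eigenvectors of $\operatorname{Cov}_{\mathcal C}(x)$ with eigenvalue at least $\frac12$. Then $P\preceq2\operatorname{Cov}_{\mathcal C}(x)$, and $\mathrm{Id}-P$ has rank $O(s)$.

*Splitting the rows.* Let $Q=\{e:\Pr_{\mathcal C}[y_e\ne x_e]\ge\log^{-2}n\}$. Then $|Q|=\tilde O(w)$. A subscript $Q$ denotes restriction to these rows. With $\eta=Ax+c-y$, we have
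$$A_QPA_Q^\top\preceq4\operatorname{Cov}_{\mathcal C}(y_Q)+4\operatorname{Cov}_{\mathcal C}(\eta_Q).$$
The last covariance has trace at most $|Q|(s/w)^2=\tilde O(s)$. So $A_QP$ has $\tilde O(s)$ singular values above 4, and we can write
$$A_Q=A_0+R_1,\qquad\|A_0\|\le4,\qquad\operatorname{rank}R_1=\tilde O(s).$$
For the other rows write $(A-\mathrm{Id})_{Q^c}=B+R_2$, where $B=(A-\mathrm{Id})_{Q^c}P$. Then $R_2$ has rank $O(s)$, and each row of $B$ satisfies
$$|B_e|^2\le2\operatorname{Var}_{\mathcal C}(y_e-x_e+\eta_e)=O(\log^{-2}n).$$

*The rows outside $Q$.* By Hoeffding's inequality, the convex set $K=\{u:\|Bu\|_\infty\le\frac18\}$ contains all but an $n^{-3}$ fraction of the cube. It also contains 0, so $\mathbb E\operatorname{dist}(x,K)\le1$. By (3), at least half of the points $x\in\mathcal C$ can be written as $x=u+v$ with $u\in K$ and $|v|^2=O(s)$.

For such a point, start with $v'=0$. While some row has $|\langle B_e,v-v'\rangle|>\frac18$, add $\pm B_e/8$ to $v'$, with the sign of that inner product. Each step reduces $|v-v'|^2$ by at least $1/64$, so there are $O(s)$ steps. Hence $\|Bx-Bv'\|_\infty\le\frac14$ for one of $n^{O(s)}$ vectors $v'$.

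The vector $(R_1x,R_2x)$ has norm $n^{O(k)}$ and lies in a space of dimension $\tilde O(s)$. Its range is therefore covered by $e^{\tilde O(s)}$ cells of diameter $n^{-2}$. Fix the most frequent combination of a cell and a vector $v'$. This leaves a set $\mathcal C_1\subseteq\mathcal C$ of deficiency $\tilde O(s)$.

For $e\notin Q$, the number $y_e-x_e\in\{0,\pm2\}$ varies by less than 2 on $\mathcal C_1$, so it is constant. Thus either $y_e=x_e$ throughout $\mathcal C_1$, or $y_e=-x_e$ throughout $\mathcal C_1$.

*The rows in $Q$.* There is a vector $c'$ such that $g(x)=A_0x+c'$ satisfies $\|g-y_Q\|_\infty\le2s/w$ on $\mathcal C_1$. In particular, $|g-y_Q|=\tilde O(\sqrt s)$ there.

The functions $|g|$ and $\|g\|_1$ are convex, with Lipschitz constants 4 and $4\sqrt{|Q|}$. Applying (3) on $\mathcal C_1$ gives
$$\mathbb E|g|^2\le|Q|+\tilde O(\sqrt{sw}),\qquad\mathbb E\|g\|_1\ge|Q|-\tilde O(\sqrt{sw}).$$
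Consequently
$$\sum_{e\in Q}\mathbb E(|g_e|-1)^2=\mathbb E|g|^2-2\,\mathbb E\|g\|_1+|Q|=\tilde O(\sqrt{sw}).$$

Apply the Friedgut–Kalai–Naor theorem to each $g_e$ to obtain $t_e$. Discard the $\tilde O(\sqrt{sw})$ rows with $\mathbb E(g_e-t_e)^2>\frac14$. If a remaining row has $t_e=\pm x_f$, then $|(A_0)_{ef}|\ge\frac12$. For each $f$ this holds in at most 64 rows, since $\|A_0\|\le4$.

So on the remaining rows $|g-t|$ is convex and 12-Lipschitz, and (3) gives $\mathbb E_{\mathcal C_1}|g-t|^2=\tilde O(\sqrt{sw})$. For at least half of $\mathcal C_1$, therefore, $y_Q$ differs from $t(x)$ in $\tilde O(\sqrt{sw})$ positions, counting the discarded rows. Fix the most frequent set of differing positions. This leaves a set $\mathcal C_2$ of deficiency $\tilde O(\sqrt{sw})$ on which every coordinate of $y$ is a constant or a fixed signed coordinate of $x$.

*Completing the permutation.* Since $y$ is injective on $\mathcal C_2$, only $\tilde O(\sqrt{sw})$ input coordinates are unused. Match each used input with one output that copies it up to sign, and match the remaining inputs and outputs arbitrarily. This defines $\tau$. For the arbitrary matches, fix the most frequent pattern of the signs $x_fy_{\tau(f)}$. The deficiency remains $\tilde O(\sqrt{sw})$, and $y=Tx$ on the resulting set. ∎

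## Appendix C: Proof of Lemma 4.3

Let $f=|\Delta|$, and let $\mu_t$ be the law of the walk started uniformly in the given set. Let $D(t)$ be the relative entropy of $\mu_t$ from the uniform distribution, in nats. Then $D(0)\le s$.

In the sums below, $\{x,x'\}$ ranges over the edges of the cube, named so that $f(x')\ge f(x)$. We have
$$\frac d{dt}\mathbb E_{\mu_t}f=\sum(\mu_t(x)-\mu_t(x'))(f(x')-f(x))$$
and
$$-D'(t)=\sum(\mu_t(x)-\mu_t(x'))\ln\frac{\mu_t(x)}{\mu_t(x')}\ge\sum\frac{(\mu_t(x)-\mu_t(x'))^2}{\max(\mu_t(x),\mu_t(x'))}.$$

At time $t$ each coordinate differs from its initial value with probability $(1-e^{-2t})/2$. Hence $\max(\mu_t(x),\mu_t(x'))\le\coth(t)\,\mu_t(x')$.

If $f(x')>0$, put $\theta=\Delta(x')/f(x')$. Then $f(x')-f(x)\le\langle\theta,\Delta(x')-\Delta(x)\rangle$. So the sum of $(f(x')-f(x))^2$ over the edges with upper endpoint $x'$ is at most $\Lambda_\Delta(x')$. By Cauchy–Schwarz,
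$$\frac d{dt}\mathbb E_{\mu_t}f\le\big(-D'(t)\big)^{1/2}\big(\coth(t)\,\mathbb E_{\mu_t}\Lambda_\Delta\big)^{1/2}.$$

The walk moves before time $t_0$ with probability at most $n^2t_0$, so $\mathbb E_{\mu_{t_0}}f\le2n^{2-k/2}$. Integrating and applying Cauchy–Schwarz again gives
$$\mathbb E_{\mu_{t_1}}f\le\sqrt{sI}+2n^{2-k/2}.$$

For $t\ge t_1-1$, the uniform distribution is pointwise at most $2\mu_t$. Thus $\mathbb Ef\le2\,\mathbb E_{\mu_{t_1}}f$ and $\mathbb E\Lambda_\Delta\le2I$. Finally, the Poincaré inequality on the cube gives
$$\operatorname{Var}f\le\mathbb E\sum_e(f(x)-f(x^e))_+^2\le\mathbb E\Lambda_\Delta\le2I.$$
Adding $(\mathbb Ef)^2$ proves the lemma. ∎

## Appendix D: Proof of Lemma 4.4

Let $n'=|V'|$, and write $K_U$ for the set of pairs in $U$. Call a $k$-set $U\subseteq V'$ *good* if at least $9/10$ of all graphs on $U$ are preserved copies. Almost all graphs on $U$ are copies, so by Markov's inequality all but an $O(\beta)$ fraction of the $k$-sets are good.

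*Good sets map to cliques.* Let $U$ be good. All signs on $K_U$ equal $+1$, since otherwise $\prod_{e\in J}\alpha_e=-1$ for half of the subsets $J\subseteq K_U$.

Next, a uniform subset of $\tau(K_U)$ is a copy with probability at least $9/10$. It covers any given vertex of $\tau(K_U)$ with probability at least $\frac12$. So each vertex of $\tau(K_U)$ lies in a copy contained in $\tau(K_U)$, and by (T1) it has degree at least $k/5$ there. A uniform subset therefore covers all these vertices with probability at least $1-k^22^{-k/5}$. Hence some copy covers them all, and $\tau(K_U)$ has exactly $k$ vertices. Since it has $\binom k2$ edges, it is a clique.

*Smaller sets.* Call a $(k-1)$-set good if at least $9/10$ of its one-vertex extensions are good, and then define good $(k-2)$-sets in the same way. By Markov's inequality, all but an $O(\beta)$ fraction of the sets of each size are good. Each smaller good set is the intersection of two larger good sets, and an intersection of cliques is a clique. So for every good set $R$ we have $\tau(K_R)=K_{R^*}$ for a set $R^*$ of the same size.

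Fix a good $(k-2)$-set $R$. If $R+u$ is good, then $(R+u)^*=R^*+\pi_R(u)$ for some vertex $\pi_R(u)$. Distinct $u$ give distinct vertices, because $\tau$ is injective. If $R+u$, $R+v$ and $R+u+v$ are all good, then $(R+u+v)^*=R^*+\pi_R(u)+\pi_R(v)$. Comparing the cliques gives
$$\tau(uv)=\pi_R(u)\pi_R(v). \tag{4}$$
In particular, if $R$ and $R+u$ are good, then $\pi_R(u)$ belongs to $\tau(uv)$ for at least $(0.8-o(1))n'$ vertices $v$.

*The permutation.* Define $\pi(u)$ to be the vertex that belongs to $\tau(uv)$ for more than $2n'/3$ vertices $v$, if one exists. It is unique, since two vertices lie together in only one pair. The partial map $\pi$ is injective, since a vertex lies in only $n'-1$ pairs. Extend it to a permutation of $V'$. By the previous paragraph, $\pi(u)=\pi_R(u)$ whenever $R$ and $R+u$ are good.

Now choose a uniform pair $uv$ and a uniform $(k-2)$-set $R$ disjoint from it. With probability $1-O(\beta)$, the four sets $R$, $R+u$, $R+v$ and $R+u+v$ are all good. In that case $\alpha_{uv}=1$, and (4) gives $\tau(uv)=\pi(u)\pi(v)$. ∎
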